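\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathbb I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}

\title{The price of fixed features and point samples\\ beyond the kernel regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether random features, drawn from the best possible distribution, approximate the space $\cF_{p,\pi}$ as well as any linear method. By the duality of Chen, Long and Wu, this is the question whether point samples are as informative as arbitrary linear measurements for noiseless learning in $L^q$, where $1/p+1/q=1$. Suppose that the best linear method has error $O(m^{-r})$.
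\begin{itemize}
\item \textbf{Random features and RKHS:} For $L^2$ approximation with $1<p<2$ and $r>1/2$, the exact worst-case exponent for $m$ fixed features is $r^2/(r+1/p-1/2)$, and importance sampling attains it. Thus a polynomial loss occurs throughout $1<p<2$, although there is none at $p=1$ or $p=2$. Dually, we determine the power function of Novak and Wo\'zniakowski for Hilbert spaces at every $r$ and $q$.
\item \textbf{Barron spaces:} For uniform approximation with $p\ge2$ and $r>1$, the exact exponent is $r-1/p$. In particular, for $L^1$ learning of any Barron space with $r>1$, point samples attain the same exponent as arbitrary linear measurements.
\end{itemize}
The upper bounds need no assumption on eigenfunctions, smoothness or boundedness of the features.
\end{abstract}

\section{Introduction}

A feature-based model is a sum
\begin{equation}\label{eq:model}
f(x)=\sum_{j=1}^m c_j\phi(x,v_j),
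\end{equation}
built from a feature function $\phi:\cX\times\cV\to\RR$. A random feature model (RFM) fixes the weights $v_j$ before it sees the target, while a two-layer network may adapt them. The natural targets are the mixtures $\int a(v)\phi(\cdot,v)\dd\pi(v)$ with $a\in L^p(\pi)$, which form the space $\cF_{p,\pi}$. This is a reproducing kernel Hilbert space (RKHS) when $p=2$, and it grows towards the Barron space as $p$ decreases to $1$.

Fixed features span a linear space, so they cannot beat the Kolmogorov width $d_m$ of the target class. For $L^2$ approximation they match the polynomial order of $d_m$ at both ends of the scale. At $p=2$ this holds once the widths decay faster than $m^{-1/2}$ \cite{bach,ku,dku}. At $p=1$ it follows from the theory of greedy algorithms \cite{binev,dpw}. Chen, Long and Wu \cite{clw} studied the range in between. Up to logarithms, they proved the rate $m^{-(1-1/p)}$ for general bounded features, and they showed that random periodic features attain the Kolmogorov width for all $1\le p\le 2$.

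This suggests that well-chosen features should always be as good as any linear method. We show that this is false, and we find the exponent that replaces it.

\subsection{Our contributions}

Suppose that $d_m\lesssim m^{-r}$. The table lists the best exponent that $m$ fixed features can guarantee over all feature functions. By duality, it is also the best exponent that $m$ noiseless samples can guarantee in $L^q$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lllll}
\hline
Approximation & Dual problem & Range & Exponent & Reference\\
\hline
in $L^2$ & RKHS in $L^\infty$ & $p=1,\ r>0$ & $r$ & \cite{binev,dpw}\\
in $L^2$ & RKHS in $L^q$ & $1<p<2,\ r>\frac12$ & $r^2/(r+\frac1p-\frac12)$ & Theorem~\ref{thm:main}\\
in $L^2$ & RKHS in $L^2$ & $p=2,\ r>\frac12$ & $r$ & \cite{ku,dku}\\
in $L^2$ & RKHS in $L^q$ & $2<p\le\infty,\ r>\frac12$ & $r$ & Theorem~\ref{thm:main}\\
uniform & Barron in $L^q$ & $2\le p\le\infty,\ r>1$ & $r-\frac1p$ & Theorem~\ref{thm:barron}\\
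\hline
\end{tabular}
\end{center}

Below the stated thresholds for $r$, no polynomial rate can be guaranteed.

\begin{itemize}
\item Our main result is the second row. The lower bound holds for every choice of the weights, and the upper bound is attained, up to a logarithm, by independent sampling from a reweighted distribution.
\item Novak and Wo\'zniakowski \cite{nw} asked how much of the convergence order survives when linear measurements are replaced by function values. Corollary~\ref{cor:power} answers this for Hilbert spaces and all $L^q$ norms. For $2<q<\infty$, some order is lost however large $r$ is.
\item The last row rests on a bound for sampling error in terms of metric entropy alone. It answers the same question for Banach spaces when $1\le q\le2$.
\end{itemize}

\subsection{Related work}

\paragraph*{The $\cF_{p,\pi}$ spaces.}
The cases $p=\infty$ and $p=2$ were analyzed in \cite{rr} and \cite{bach}, and the range $1<p<2$ in \cite{cmm,clw}. Rates for powers of the ReLU appear in \cite{hetian,lls}. Our results compare features with linear methods for an arbitrary feature function.

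\paragraph*{The power of function values.}
In $L^2$, function values can fail completely for $r\le1/2$ \cite{hnv}. On Hilbert spaces they lose nothing for $r>1/2$ \cite{ku,dku}, and the same line of work covers $q=2$ in the last row of the table. Bounds in other norms are derived in \cite{kpuu} from the $L^2$ spectrum together with growth conditions on the eigenfunctions. See \cite{lpw} for noiseless kernel regression and \cite{survey} for a recent survey. To our knowledge, no polynomial loss was known for any Hilbert space with $r>1/2$. The Banach space examples showing that Theorem~\ref{thm:barron} is sharp are of a known type \cite{nw}. The new part of that theorem is the upper bound.

\paragraph*{Origins of the tools.}
We use the $L^2$ theorem of \cite{dku} as a black box. Lemma~\ref{lem:det} is a regularized form of the determinant argument of \cite{dpw}. The volume comparison in Lemma~\ref{lem:toL1} is related to those in \cite{lisiegel,ullrich25}, and the latter bounds sampling error by entropy in the uniform norm. Appendix~\ref{app:barron} adapts Talagrand's scheme of repeated subsampling with $K$-convexity \cite{talagrand} from subspaces of $L^1$ to convex classes.

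\subsection{Organization}
Section~\ref{sec:pre} fixes notation and recalls the duality. Section~\ref{sec:rfm} treats $L^2$ approximation by fixed features. Sections~\ref{sec:rkhs} and \ref{sec:barron} treat the noiseless learning of RKHS and Barron spaces. The longer proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

\paragraph*{Notations.}
Unless stated otherwise, $1<p\le\infty$, $1/p+1/q=1$, and
\[
\kappa=\max\{1/p-1/2,\,0\}=\max\{1/2-1/q,\,0\}.
\]
We write $\|\cdot\|_q$ for the norm of $L^q(\pi)$, where $\pi$ is a probability measure on $\cV$, and $|\cdot|$ for the Euclidean norm. Constants hidden in $\lesssim$ depend only on exponents such as $p$ and $r$. The entropy number $e_j(K,Z)$ is the infimum of the radii for which $2^{j-1}$ balls of the normed space $Z$ cover $K$. For an operator, $e_j$ refers to the image of the unit ball.

\paragraph*{Features and widths.}
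Approximation error is measured in a separable Banach space $Y$, such as $L^2(\rho)$ or $C(\cX)$. Let $\phi_v=\phi(\cdot,v)\in Y$ be measurable in $v$, and put $g_b(v)=\langle b,\phi_v\rangle$ for $b\in Y^*$. We assume that
\[
\langle b,\Phi a\rangle=\int a\,g_b\dd\pi
\]
defines a bounded operator $\Phi:L^p(\pi)\to Y$. The target class is $\cF_{p,\pi}(1)=\{\Phi a:\|a\|_p\le1\}$. We compare
\[
d_m=\inf_{\dim Z\le m}\ \sup_{f\in\cF_{p,\pi}(1)}\dist(f,Z),\qquad
E_m=\inf_{v_1,\dots,v_m}\ \sup_{f\in\cF_{p,\pi}(1)}\dist\bigl(f,\spn\{\phi_{v_j}\}\bigr).
\]
Always $d_m\le E_m$.

\paragraph*{Duality.}
Let $K=\{g_b:\|b\|\le1\}$. This is the unit ball of the conjugate space of \cite{clw}. It is an RKHS ball if $Y$ is a Hilbert space, and a Barron ball if $Y=C(\cX)$. By the Hahn--Banach theorem, every subspace $Z\subset Y$ satisfies
\begin{equation}\label{eq:dual}
\sup_{f\in\cF_{p,\pi}(1)}\dist(f,Z)=\sup\{\|g_b\|_q:\ \|b\|\le1,\ b|_Z=0\}.
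\end{equation}
When $Z$ is spanned by features, this is the duality of \cite{clw}:
\begin{equation}\label{eq:I}
E_m=\II_m(K,L^q):=\inf_{v_1,\dots,v_m}\sup\{\|g\|_q:\ g\in K,\ g(v_1)=\dots=g(v_m)=0\}.
\end{equation}
Up to a factor $2$, the $I$-complexity $\II_m$ is the minimax error of learning $K$ from $m$ noiseless samples at the best points. If evaluations are replaced by arbitrary bounded linear functionals of $b$, we get the Gelfand numbers of $b\mapsto g_b$. These are at most $d_m$, with equality when $Y$ is a Hilbert space.

\paragraph*{Sampling in $L^2$.}
We use the following known result.

\begin{theorem}[\cite{dku,ullrich20}]\label{thm:L2}
Let $K$ be the unit ball of a separable RKHS whose embedding into $L^2(\mu)$ has square-summable singular values $s_0\ge s_1\ge\cdots$. There is an absolute constant $C_0$ such that, for each $k\ge1$, some set of at most $C_0k$ points has the following property. Every $g\in K$ that vanishes on it satisfies
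\[
\|g\|_{L^2(\mu)}^2\le\frac{C_0}{k}\sum_{j\ge k}s_j^2 .
\]
If $m\ge C_0k\log m$, then $m$ independent points from a suitable density with respect to $\mu$ have this property with probability at least $1-C_0/m$.
\end{theorem}

\section{Random feature approximation beyond the kernel regime}\label{sec:rfm}

In this section $Y$ is a Hilbert space.

\begin{theorem}\label{thm:main}
Let $r>1/2$ and $\alpha=r^2/(r+\kappa)$.
\begin{enumerate}
\item \textnormal{(\textbf{Upper bound})} If $d_m\le(m+1)^{-r}$ for all $m\ge0$, then
\[
E_m\lesssim m^{-\alpha}.
\]
Moreover, for each $m\ge2$ there is a distribution on $\cV$ such that, with probability $1-O(1/m)$, the span of $m$ independent features is within $O((m/\log m)^{-\alpha})$ of every $f\in\cF_{p,\pi}(1)$.
\item \textnormal{(\textbf{Lower bound})} If $1<p<2$, there are $\phi$ and $\pi$ with $\sup_v\|\phi_v\|<\infty$ and $d_m\le(m+1)^{-r}$ such that
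\[
E_m\gtrsim(m\log m)^{-\alpha}\qquad\text{for all }m\ge2 .
\]
For any random choice of $m$ weights, the expected error at some fixed target obeys the same lower bound.
\item \textnormal{(\textbf{Threshold})} For every $1<p\le\infty$ there are $\phi$ and $\pi$ with $d_m\lesssim m^{-1/2}\log m$ and $E_m\gtrsim1/\log m$ for all $m\ge2$.
\end{enumerate}
\end{theorem}

For $p\ge2$ we have $\alpha=r$, which is optimal because $E_m\ge d_m$. For $1<p<2$ the exponent arises from
\begin{equation}\label{eq:balance}
\min_{T\ge1}\ \bigl(T^{-r}+T^{\kappa}m^{-r}\bigr)\asymp m^{-\alpha}.
\end{equation}
Here $T$ counts the regions of $\cV$ on which a target may concentrate its coefficients. The same balance appears in both bounds.

\subsection{Upper bounds}

\begin{lemma}\label{lem:det}
Let $r>0$, and let $\mathcal D\subset Y$ have Kolmogorov widths at most $(m+1)^{-r}$ for all $m\ge0$. There is $\Lambda=\Lambda(r)$ such that, for all $T\ge1$ and $u_1,\dots,u_T\in\mathcal D$,
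\[
\prod_{t=1}^T\bigl(1+\langle A_{t-1}^{-1}u_t,u_t\rangle\bigr)<2^T,
\qquad\text{where }A_t=\delta^2I+\sum_{i\le t}u_i\otimes u_i,\quad\delta=\Lambda T^{-r}.
\]
\end{lemma}

\begin{proof}
The product equals $\det(I+\delta^{-2}\Gamma)$, where $\Gamma$ is the Gram matrix of the $u_t$. For $j\ge0$, choose a subspace $Z_j$ of dimension less than $2^j$ that is within $2^{1-jr}$ of every point of $\mathcal D$. Project the $u_t$ onto $(Z_0+\dots+Z_{j+1})\ominus(Z_0+\dots+Z_j)$, and let $\Gamma_j$ be the Gram matrix of the projections. Then
\[
\Gamma=\sum_{j\ge0}\Gamma_j,\qquad\operatorname{rank}\Gamma_j\le2^{j+1},\qquad\tr\Gamma_j\le4T\,2^{-2jr}.
\]
The function $\log\det(I+\cdot)$ is subadditive on positive semidefinite matrices. With the AM--GM inequality, this gives
\[
\log\det(I+\delta^{-2}\Gamma)\le\sum_{j\ge0}2^{j+1}\log\Bigl(1+2\Lambda^{-2}(T/2^j)^{1+2r}\Bigr)\lesssim T\Lambda^{-2/(1+2r)}.
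\]
The last step holds because $\sum y\log(1+2y^{-1-2r})$ is uniformly bounded over geometric progressions of ratio $2$. Now take $\Lambda$ large.
\end{proof}

The next lemma replaces the $L^q$ norm by a single weighted $L^2$ norm. The weight is a sum of up to $T$ pieces of norm at most one, yet its norm is only $O(T^{2\kappa})$.

\begin{lemma}\label{lem:toL2}
Let $1<p<2$ and $d_m\le(m+1)^{-r}$. For every $T\ge1$ there is $W\ge0$ with $\|W\|_{q/(q-2)}\le2T^{2\kappa}$ such that
\begin{equation}\label{eq:toL2}
\|g_b\|_q^2\le4\Bigl(\Lambda^2T^{-2r}\|b\|^2+\int Wg_b^2\dd\pi\Bigr)\qquad\text{for all }b\in Y.
\end{equation}
\end{lemma}

\begin{proof}
Put $\delta=\Lambda T^{-r}$ and $W_0=0$. If \eqref{eq:toL2} holds for $W_{t-1}$, stop. Otherwise there is $g=g_b$ with
\[
\|g\|_q=1,\qquad\delta^2\|b\|^2+\int W_{t-1}g^2\dd\pi<\tfrac14 .
\]
We add weight only where it at least doubles the existing weight:
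\[
w_t=|g|^{q-2}\,\mathbf 1\{|g|^{q-2}\ge W_{t-1}\},\qquad W_t=W_{t-1}+w_t,\qquad u_t=\Phi(w_tg).
\]
By induction, $W_t\le2\max_{i\le t}w_i$ pointwise. Since $\|w_i\|_{q/(q-2)}\le1$, it follows that $\|W_t\|_{q/(q-2)}\le2t^{1-2/q}=2t^{2\kappa}$.

It remains to show that the process stops in fewer than $T$ steps. We have $\|w_tg\|_p\le1$, so $u_t\in\cF_{p,\pi}(1)$. Where the indicator vanishes, $|g|^q\le W_{t-1}g^2$. Hence
\[
\langle u_t,b\rangle=\int w_tg^2\dd\pi\in[\tfrac34,1].
\]
By Cauchy--Schwarz, $\langle u_t,b'\rangle^2\le\int w_tg_{b'}^2\dd\pi$ for every $b'\in Y$. Applying this to the earlier steps gives $\langle A_{t-1}b,b\rangle<1/4$. Therefore
\[
\langle A_{t-1}^{-1}u_t,u_t\rangle\ge\frac{\langle u_t,b\rangle^2}{\langle A_{t-1}b,b\rangle}>1 .
\]
By Lemma~\ref{lem:det}, this cannot happen $T$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
\textbf{The case $1<p<2$.} Take $W$ from Lemma~\ref{lem:toL2}. H\"older's inequality gives $\int Wg^2\dd\pi\le2T^{2\kappa}\|g\|_q^2$. By \eqref{eq:dual}, the singular values for $\mu=W\pi$ satisfy $s_j\le\sqrt2\,T^\kappa(j+1)^{-r}$. Theorem~\ref{thm:L2} and \eqref{eq:toL2} then give at most $C_0k$ points such that every $g\in K$ vanishing there has
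\[
\|g\|_q\lesssim T^{-r}+T^\kappa k^{-r}.
\]
For $T=\lceil k^{r/(r+\kappa)}\rceil$ this is $O(k^{-\alpha})$.

\textbf{The case $p\ge2$.} For $p=2$, apply Theorem~\ref{thm:L2} directly. For $q<2$ we use Maurey's factorization theorem \cite{maurey}. It states that every operator $S$ from a Hilbert space to $L^q(\pi)$ admits a probability density $\nu$ with $\int(Sb)^2\nu^{1-2/q}\dd\pi\lesssim\|S\|^2\|b\|^2$.

Apply it to $b\mapsto g_b$ on $Z_j^\perp$, where $Z_j$ is as in the proof of Lemma~\ref{lem:det}. This operator has norm at most $2^{1-jr}$. Call the resulting density $\nu_j$. Let $j_0=\lfloor\log_2k\rfloor$, and choose a positive probability density $\nu$ with $\nu\gtrsim(1+|j-j_0|)^{-2}\nu_j$ for all $j$. For $\mu=\nu^{1-2/q}\pi$ we have
\[
\|g\|_q\le\|g\|_{L^2(\mu)},\qquad s_{2^j}\lesssim(1+|j-j_0|)\,2^{-jr}.
\]
Theorem~\ref{thm:L2} now gives the bound $O(k^{-r})$.

In both cases, take $k\asymp m$ for chosen points and $k\asymp m/\log m$ for random points, and apply \eqref{eq:dual}. Bounded values of $m$ are covered by $d_0\le1$.
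\end{proof}

\begin{remark}[The endpoint $p=1$]\label{rem:endpoint}
Let $\mathcal D=\{\phi_v\}$, whose closed symmetric convex hull is the closure of the Barron ball. In Lemma~\ref{lem:det}, keep selecting $u_t=\phi_{v_t}$ with $\langle A_{t-1}^{-1}u_t,u_t\rangle>1$. When this stops, $\sup_v|g_b(v)|^2\le\delta^2\|b\|^2+\sum_tg_b(v_t)^2$. This recovers the rate $m^{-r}$ of \cite{binev,dpw} for every $r>0$. Nothing is lost because each $u_t$ is a single feature. For $p>1$, each $u_t$ is an integral that must itself be approximated.
\end{remark}

\subsection{Lower bounds}

We split the weights into $T$ cells. The features of one cell share a direction, and each feature also carries its own random perturbation. Averaging over a cell suppresses the perturbations. A fixed set of $n$ features, however, has only about $n/T$ terms to average in a typical cell.

\begin{lemma}\label{lem:block}
There is $C_1=C_1(q)$ with the following property. Let $n\ge1$, $D\ge C_1n\log(2n)$ and $1\le T\le D$ be integers, with $T=1$ if $q<2$. Let $0<h\le\sigma\sqrt{TD/n}$. Then there are a finite probability space and features in $\RR^T\oplus\RR^D$, of norm at most $h+2\sigma\sqrt D$, such that:
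\begin{enumerate}
\item[(a)] $\Phi$ is the sum of two operators. One has rank at most $T$ and norm at most $hT^{-1/q}$. The other has rank at most $D$ and norm $O(\sigma)$.
\item[(b)] There are $f_1,\dots,f_T\in\cF_{p,\pi}(1)$ such that the span of any $n$ features is at distance at least $hT^{-1/q}/8$ from at least half of them.
\end{enumerate}
\end{lemma}

With $\sigma=D^{-r}$ and $h=\sigma\sqrt T$, the error in (b) has order $T^\kappa D^{-r}$. By (a), the assumption on the widths allows this quantity to be as large as $T^{-r}$. This is the balance \eqref{eq:balance}. The lemma and parts 2 and 3 of Theorem~\ref{thm:main} are proved in Appendix~\ref{app:lower}.

\begin{remark}[Adaptive features remove the loss]
Let $1<p<2$ and $f=\Phi a$ with $\|a\|_p\le1$. For $W=|a|^{2-p}$ we have $\|W\|_{q/(q-2)}\le1$ and $\langle b,f\rangle^2\le\int Wg_b^2\dd\pi$. Under the assumptions of Theorem~\ref{thm:main}(1), Theorem~\ref{thm:L2} gives a network \eqref{eq:model} within $O(m^{-r})$ of $f$. The smaller exponent $\alpha$ is therefore caused by fixing the weights in advance.
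\end{remark}

\section{The noiseless $L^q$ learning of RKHS}\label{sec:rkhs}

The \emph{order} of a sequence is the supremum of the $\beta\ge0$ for which it is $O(m^{-\beta})$. Consider all separable RKHS embedded in some $L^q(\pi)$ whose Gelfand numbers have order $r$. The \emph{power function} $\ell^H(r,q)$ of \cite{nw} is the infimum, over these spaces, of the order of $\II_m$ divided by $r$. For $q=\infty$ we use the supremum norm.

\begin{corollary}\label{cor:power}
For all $r>0$ and $1\le q\le\infty$,
\[
\ell^H(r,q)=
\begin{cases}
0,& r\le1/2,\ q<\infty,\\
1,& r>1/2,\ 1\le q\le2,\\[2pt]
\dfrac{r}{r+1/2-1/q},& r>1/2,\ 2<q<\infty,\\[8pt]
1,& q=\infty.
\end{cases}
\]
\end{corollary}

\begin{proof}
Every separable RKHS arises as in Section~\ref{sec:pre}: let $Y$ be the space itself, and let $\phi_v$ represent evaluation at $v$. The lower bounds on $\ell^H$ follow from \eqref{eq:I}, Theorem~\ref{thm:main}(1) and Remark~\ref{rem:endpoint}, applied with exponents increasing to $r$. The upper bounds follow from $E_m\ge d_m$ and Theorem~\ref{thm:main}(2,3). To make the order of $d_m$ exactly $r$ in those examples, take the direct sum with a diagonal operator of order $r$. This does not decrease $E_m$.
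\end{proof}

The power function is thus discontinuous at $q=\infty$. For example, when $r=1$ the guaranteed exponent is $1$ in $L^2$ and $4/5$ in $L^4$. It tends to $2/3$ as $q\to\infty$, and it equals $1$ again in $L^\infty$. Minimum-norm kernel interpolation at the points constructed above attains all these rates, since half of its error lies in $K$ and vanishes at the points.

\section{The noiseless $L^q$ learning of Barron spaces}\label{sec:barron}

Now let $Y$ be any separable Banach space. It embeds isometrically in $C[0,1]$, and this leaves $K$ and $E_m$ unchanged and does not increase $d_m$. So uniform approximation, and dually the learning of Barron spaces, is the general case.

\begin{theorem}\label{thm:barron}
Let $r>1$ and $1\le q<\infty$.
\begin{enumerate}
\item If $d_m\le(m+1)^{-r}$ for all $m\ge0$, or if $e_j(K,L^q)\le j^{-r}$ for all $j\ge1$, then for every $\varepsilon>0$,
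\[
E_m=\II_m(K,L^q)\lesssim m^{-(r-1/p)+\varepsilon}.
\]
\item Let $q\le2$. There is an example with $d_m\lesssim m^{-r}$ and $E_m\gtrsim m^{-(r-1/p)}$. There is another with $d_m\lesssim m^{-1}\log m$ and $E_m\gtrsim1/\log m$ for $m\ge2$.
\end{enumerate}
\end{theorem}

Besides symmetry and convexity, part 1 uses only that $K$ is \emph{pointwise separable}. This means that every member of $K$ is the pointwise limit of a sequence from one countable subset of $K$. It holds here because the unit ball of $Y^*$ is weak$^*$ compact and metrizable. For pointwise separable balls and $1\le q\le2$, the Banach space power function of \cite{nw} is therefore $1-(1-1/q)/r$ when $r>1$, and $0$ when $r\le1$.

The central case is $q=1$.

\begin{proposition}\label{prop:L1}
Let $1<s<r$, and let $\mu$ be a finite measure. If $K$ is symmetric, convex and pointwise separable, and $e_j(K,L^1(\mu))\le j^{-r}$ for all $j$, then $\II_m(K,L^1(\mu))\lesssim m^{-s}$.
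\end{proposition}

The proof is in Appendix~\ref{app:barron}. Other values of $q$ reduce to this case through the doubling rule used in Lemma~\ref{lem:toL2}.

\begin{lemma}\label{lem:toL1}
Let $1<q<\infty$, $T\ge1$ and $\delta>16\,T^{1/p}e_T(K,L^q)$. There is $W\ge0$ with $\|W\|_p\le2T^{1/p}$ such that
\[
\|g\|_q\le\max\Bigl\{\delta,\ 4\int W|g|\dd\pi\Bigr\}\qquad\text{for all }g\in K.
\]
\end{lemma}

\begin{proof}
Put $W_0=0$. If the inequality fails for $W_{t-1}$, then by scaling there is $g_t\in K$ with $\|g_t\|_q=\delta$ and $\int W_{t-1}|g_t|\dd\pi<\delta/4$. Set
\[
a_t=\sgn(g_t)\,|g_t/\delta|^{q-1}\,\mathbf 1\{|g_t/\delta|^{q-1}\ge W_{t-1}\},\qquad W_t=W_{t-1}+|a_t|.
\]
As before, $\|a_t\|_p\le1$, $\|W_t\|_p\le2t^{1/p}$ and $\int a_tg_t\dd\pi\ge3\delta/4$.

Suppose the process runs for $T$ steps. Let $U_tg=(\int a_ig\dd\pi)_{i\le t}$, so that $\|U_tg\|_{\ell^1}\le\int W_t|g|\dd\pi$. Let $B_t$ be the unit ball of $\ell^1$ in $\RR^t$, and put $Q_t=U_tK+(\delta/4)B_t$.

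The symmetric convex set $Q_t$ projects onto $Q_{t-1}$. It contains $(0,\dots,0,3\delta/4)$, because $\|U_{t-1}g_t\|_{\ell^1}<\delta/4$. The length of its fibers is concave on $Q_{t-1}$, so $\vol Q_t\ge(2/t)(3\delta/4)\vol Q_{t-1}$. Hence $\vol Q_T\ge(3\delta/4)^T\vol B_T$.

On the other hand, $U_T:L^q\to\ell^1$ has norm at most $2T^{1/p}$. Covering $K$ gives
\[
\vol Q_T\le2^T\bigl(2T^{1/p}e_T(K,L^q)+\delta/4\bigr)^T\vol B_T .
\]
The two bounds force $\delta\le16\,T^{1/p}e_T(K,L^q)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barron}(1)]
By Carl's inequality \cite{carl81}, Gelfand numbers of size $O(j^{-r})$ imply entropy numbers of size $O(j^{-r})$. So it suffices to treat the entropy assumption. For $q=1$ the claim is Proposition~\ref{prop:L1}.

For $q>1$, apply Lemma~\ref{lem:toL1} with $T=m$ and $\delta=17m^{1/p-r}$. By H\"older's inequality, $e_j(K,L^1(W\pi))\le2m^{1/p}j^{-r}$. Proposition~\ref{prop:L1} gives $m$ points such that every $g\in K$ vanishing there has $\int W|g|\dd\pi\lesssim m^{1/p-s}$. Take $s$ close to $r$.
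\end{proof}

Part 2 is proved in Appendix~\ref{app:examples}.

\section{Conclusion}

Between the kernel regime and the Barron space, fixed features can be polynomially worse than the best linear method. We found the exact worst-case exponent, and with it the power of function values for $L^q$ learning of RKHS. For Barron spaces we found the exact exponent when $q\le2$.

Some questions remain open. The two bounds in Theorem~\ref{thm:main} differ by a power of $\log m$. For Barron spaces with $2<q<\infty$, Theorem~\ref{thm:barron} gives only an upper bound. Our sampling densities depend on $\phi$ and $\pi$, and we do not show how to compute them efficiently. Finally, our hard features are constructed for the purpose, and we do not know whether a standard activation function shows the same loss.

\appendix

\section{Proofs in Section~\ref{sec:rfm}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:block}}

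\paragraph*{Step 1: the perturbations.}
Let $\bar q=\max(q,2)$ and $M=T\lceil D^{\bar q/2}\rceil$, and let $\pi$ be uniform on $\cV=\{1,\dots,M\}$. We claim that there are $\gamma_v\in\RR^D$ and $C=C(q)$ such that
\begin{gather}
\Bigl(\frac1M\sum_v|\langle\gamma_v,z\rangle|^{\bar q}\Bigr)^{1/\bar q}\le C|z|\qquad\text{for all }z\in\RR^D,\label{eq:moment}\\
\tfrac12\sqrt D\,|c|\le\Bigl|\sum_vc_v\gamma_v\Bigr|\le2\sqrt D\,|c|\qquad\text{whenever }c\text{ has at most }n\text{ nonzero entries.}\label{eq:rip}
\end{gather}
Take independent standard Gaussian vectors. By Chevet's inequality \cite{lt}, the matrix with rows $\gamma_v$ has expected $\ell^2\to\ell^{\bar q}$ norm $O(\sqrt D+M^{1/\bar q})=O(M^{1/\bar q})$. So \eqref{eq:moment} holds with probability at least $3/4$.

The singular values of a $D\times n$ Gaussian matrix lie within $\sqrt n+\sqrt D/4$ of $\sqrt D$, except with probability $2e^{-D/32}$ \cite{fr}. For large $C_1$ we have $n\le D/16$ and $2M^ne^{-D/32}<1/2$. A union bound proves the claim.

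\paragraph*{Step 2: the features.}
Split $\cV$ into $T$ cells of equal size, and let $t(v)$ be the cell of $v$. With $\mathbf e_t$ the standard basis of $\RR^T$, define
\[
\phi_v=(h\,\mathbf e_{t(v)},\ \sigma\gamma_v),\qquad\text{so that}\qquad g_{(y,z)}(v)=hy_{t(v)}+\sigma\langle\gamma_v,z\rangle .
\]
The first term has $L^q$ norm at most $hT^{-1/q}|y|$, since $q\ge2$ or $T=1$. The second has norm at most $C\sigma|z|$ by \eqref{eq:moment}. This proves (a). The bound on $\|\phi_v\|$ follows from \eqref{eq:rip}.

\paragraph*{Step 3: the targets.}
Let $f_t=\Phi a_t$, where $a_t=T^{1/p}\mathbf 1\{t(v)=t\}$ has $\|a_t\|_p=1$. Fix $S\subset\cV$ with $|S|\le n$. At least half of the cells contain at most $2n/T$ points of $S$. For such a cell $t$, let $z$ be the least-norm solution of
\[
\sigma\langle\gamma_v,z\rangle=-\tfrac h4\,\mathbf 1\{t(v)=t\},\qquad v\in S.
\]
By \eqref{eq:rip}, the solution exists and $|z|\le\frac h{2\sigma}\sqrt{2n/(TD)}\le1/\sqrt2$. Thus $b=(\mathbf e_t/4,z)$ has norm at most $1$ and is orthogonal to $\phi_v$ for all $v\in S$. Consequently
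\[
\dist\bigl(f_t,\spn\{\phi_v:v\in S\}\bigr)\ge\int a_tg_b\dd\pi
\ge\frac h4T^{-1/q}-C\sigma|z|
\ge\frac h4T^{-1/q}-Ch\sqrt{\frac n{TD}} .
\]
Since $T^{-1/2}\le T^{-1/q}$, this is at least $hT^{-1/q}/8$ for large $C_1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(2,3)}\label{app:sum}

We join a sequence of examples, indexed by $k\ge1$, as follows. Take the disjoint union of their weight domains, and give the $k$th one mass $\pi_k=1/(k(k+1))$. Multiply its features by $\pi_k^{-1/q}$, and place them in the $k$th summand of an orthogonal sum. The new $\Phi$ is isometrically the direct sum of the old operators. Features from the other summands do not help to approximate a target in the $k$th one.

\paragraph*{Part 2.}
Use Lemma~\ref{lem:block} with
\[
n_k=2^k,\quad D_k=\lceil C_1n_k\log(2n_k)\rceil,\quad T_k=\lceil D_k^{r/(r+\kappa)}\rceil,\quad\sigma_k=D_k^{-r},\quad h_k=\sigma_k\sqrt{T_k}.
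\]
Then $h_kT_k^{-1/q}\asymp T_k^{-r}\asymp D_k^{-\alpha}$. By (a), $\Phi$ is a sum of operators of rank at most $R$ and norm $O(R^{-r})$, where $R$ runs through the $T_k$ and the $D_k$. Each dyadic interval contains $O(1)$ of these values. Keeping the terms with $R\le cm$, for a small constant $c$, shows that $d_m\lesssim(m+1)^{-r}$.

The features in the $k$th summand have norm $O(k^{2/q}D_k^{1/2-r})$, which is bounded. Given $m$, take the least $k$ with $n_k\ge m$. By (b), any $m$ features leave an average error $\gtrsim D_k^{-\alpha}\asymp(m\log m)^{-\alpha}$ over $T_k$ fixed targets. This gives the claim for both chosen and random weights, after scaling $\phi$ by a constant.

\paragraph*{Part 3.}
Take $T_k=1$, $h_k=2^{-k}$, $n_k=2^{2^k}$ and $\sigma_k=D_k^{-1/2}\log D_k$. Choose $D_k\ge2D_{k-1}$ so large that the lemma applies. The rank-one terms decay geometrically. The other terms have rank at most $D_k$ and norm $O(D_k^{-1/2}\log D_k)$. Hence $d_m\lesssim m^{-1/2}\log m$. By (b), $E_{n_k}\ge2^{-k}/8$, and so $E_m\gtrsim1/\log m$. \qed

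\section{Proofs in Section~\ref{sec:barron}}\label{app:barron}

In this appendix $\|g\|_\mu=\int|g|\dd\mu$. We use a real form of Carl's eigenvalue inequality \cite{carl81}. If $G$ is an operator on a finite-dimensional normed space, with eigenvalues ordered by decreasing modulus, then
\begin{equation}\label{eq:eig}
|\lambda_j(G)|\le4e_j(G).
\end{equation}
To see this, restrict $G$ to the real invariant subspace of the eigenvalues of modulus at least $|\lambda_j|$. Its dimension $d$ is at least $j$, and comparing volumes there gives $|\lambda_j|^d\le2^{j-1}(2e_j(G))^d$.

\subsection{A change of density}

\begin{lemma}\label{lem:density}
Let $L\subset\RR^m$ be compact, convex and symmetric, with no coordinate identically zero on $L$. Put $B=\max_{j\le m}\sqrt j\,e_j(L,\ell^1)$. There are $\nu_i>0$ with $\sum_i\nu_i=1$ such that, for a standard Gaussian vector $\gamma$,
\[
\EE\sup_{y\in L}\sum_i\frac{\gamma_iy_i}{\sqrt{\nu_i}}\lesssim B\log^3(2m).
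\]
\end{lemma}

\begin{proof}
For $x\in(0,\infty)^m$, let $\omega(x)=\EE\sup_{y\in L}\sum_i\gamma_ix_iy_i$. The maximizer $y(\gamma)$ is almost surely unique, so $\omega$ is differentiable with $\partial_i\omega=\EE[\gamma_iy_i(\gamma)]$. Also $\omega(x)\to\infty$ if any $x_i\to\infty$. Let $x$ minimize $\omega$ subject to $\sum_ix_i^{-2}=1$. Write $\omega=\omega(x)$ and $\nu_i=x_i^{-2}$. Lagrange multipliers and homogeneity give $x_i\partial_i\omega=\omega\nu_i$.

Let $P=\operatorname{diag}(x)$, $U=\EE[y(\gamma)\gamma^\top]$ and $G=PU$. By Gaussian integration by parts, $G$ is the Hessian at $0$ of the smooth convex function $z\mapsto\EE\sup_{y\in L}\langle\gamma+z,Py\rangle$. Thus $G$ is symmetric and positive semidefinite, with $G_{ii}=\omega\nu_i$ and $\tr G=\omega$.

Let $X_L$ be the span of $L$, normed so that $L$ is its unit ball. We factor $G^{3/2}$ as
\[
\ell^2\xrightarrow{\ U\ }X_L\hookrightarrow\ell^1\xrightarrow{\ G^{1/2}P\ }\ell^2
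\]
and bound the entropy numbers of the three maps.
\begin{itemize}
\item The vector $U\gamma$ is the degree-one Gaussian projection of $y(\gamma)\in L$. Pisier's bound on the $K$-convexity constant gives $\EE\|U\gamma\|_{X_L}\lesssim\log(2m)$. The dual Sudakov inequality then gives $e_j(U)\lesssim j^{-1/2}\log(2m)$. See \cite{pisier} for both results.
\item The inclusion has $e_j\le Bj^{-1/2}$.
\item Every column of $G^{1/2}P$ has length $x_i\sqrt{G_{ii}}=\sqrt\omega$. Maurey's empirical method \cite{carl85} gives $e_j(G^{1/2}P)\lesssim(\omega\log(2m)/j)^{1/2}$.
\end{itemize}
The number $e_{3j-2}(G^{3/2})$ is at most the product of these three. By \eqref{eq:eig},
\[
\lambda_j(G)\lesssim\omega^{1/3}B^{2/3}\log(2m)/j .
\]
Summing over $j\le m$ gives $\omega\lesssim\omega^{1/3}B^{2/3}\log^2(2m)$, which is the claim.
\end{proof}

\subsection{Repeated subsampling}

\begin{lemma}\label{lem:sparse}
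Let $1<s<r$, and let $\mu$ be a finite measure. Let $L$ be the symmetric convex hull of finitely many integrable functions, with $e_j(L,L^1(\mu))\le j^{-r}$ for all $j$. For every $n\ge n_0(r,s)$ there is a positive measure $\mu'$ supported on at most $n$ points such that
\[
\bigl|\|g\|_{\mu'}-\|g\|_\mu\bigr|\le\tfrac12\bigl(\|g\|_\mu+n^{-s}\bigr)\qquad\text{for all }g\in L .
\]
\end{lemma}

\begin{proof}
For real $m\ge1$, call a measure $\mu'$ \emph{$(m,\eta)$-good} if it is supported on at most $m$ points and $|\|g\|_{\mu'}-\|g\|_\mu|\le\eta(\|g\|_\mu+m^{-s})$ on $L$. The span of $L$ has finite dimension. So by the law of large numbers, an $(m,1/4)$-good measure exists for all sufficiently large $m$.

Put $\theta=(1-s/r)/3$ and $c=\frac12\theta\min(1/2,s-1)$. We prove the following claim: if $m\ge m_0(r,s)$ and $\eta\le1/2$, then an $(m,\eta)$-good measure yields an $(m^{1-\theta},\eta+m^{-c})$-good one. The lemma follows by descending along the values $m=n^{(1-\theta)^{-i}}$, because the increments $m^{-c}$ sum to at most $1/4$ when $n$ is large.

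Let $\mu'$ be $(m,\eta)$-good. Set $\delta=m^{-(1-\theta)s}$ and $L_\delta=\{g\in L:\|g\|_\mu\le\delta\}$. Half-differences of elements of $L$ lie in $L$, so goodness transfers coverings from $\mu$ to $\mu'$:
\[
e_j(L_\delta,L^1(\mu'))\lesssim\min(\delta,j^{-r})+m^{-s}.
\]
Represent $g\in L_\delta$ by the vector $y_i=\mu'(\{v_i\})g(v_i)$, where the $v_i$ are the atoms of $\mu'$. Discard any atom at which all of $L_\delta$ vanishes. Lemma~\ref{lem:density} applies with
\[
B\lesssim\delta^{1-1/(2r)}+m^{1/2-s}.
\]

Keep atom $i$ independently with probability $\tau_i=\min(1,\frac14m^{1/2-\theta}\sqrt{\nu_i})$, and divide its mass by $\tau_i$. Call the resulting measure $\mu''$. Since $\sum_i\sqrt{\nu_i}\le\sqrt m$, its expected number of atoms is at most $m^{1-\theta}/4$.

Let $\Delta=\sup_{g\in L_\delta}|\|g\|_{\mu''}-\|g\|_{\mu'}|$. Only indices with $\tau_i<1$ contribute, and for them $1/\tau_i=4m^{\theta-1/2}\nu_i^{-1/2}$. Symmetrization, the contraction principle and the comparison of Rademacher with Gaussian averages \cite{lt} give
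\[
\EE\Delta\lesssim m^{\theta-1/2}B\log^3(2m)\lesssim\delta\bigl(m^{-\theta/2}+m^{-\theta(s-1)}\bigr)\log^3(2m).
\]
Here we used $\delta^{-1/(2r)}\le m^{(1-3\theta)/2}$.

By Markov's inequality, for large $m$ some outcome has at most $m^{1-\theta}$ atoms and $\Delta\le m^{-c}\delta$. Scaling an arbitrary $g\in L$ into $L_\delta$ gives $|\|g\|_{\mu''}-\|g\|_{\mu'}|\le m^{-c}(\|g\|_\mu+\delta)$. This proves the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:L1}}

\paragraph*{Step 1: an envelope bound.}
Let $L$ be a symmetric convex class and $g_1,\dots,g_N\in L$. Partition the domain into sets $S_i$ on which $|g_i|$ is largest, and put $G_{ij}=\int_{S_i}\sgn(g_i)g_j\dd\mu$. As an operator on $\ell^1$, the matrix $G$ maps the unit ball into the image of $L$ under a contraction from $L^1(\mu)$. So \eqref{eq:eig} gives
\begin{equation}\label{eq:envelope}
\int\max_i|g_i|\dd\mu=\tr G\le4\sum_{j\ge1}e_j(L,L^1(\mu)).
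\end{equation}

\paragraph*{Step 2: reduction to finitely many functions.}
Let $K_0\subset K$ be the countable set given by pointwise separability, and let $K_\delta=\{g\in K:\|g\|_\mu\le\delta\}$ for $\delta>0$. Put $\Psi=\sup\{|g|:g\in K_0\cap K_{2\delta}\}$. By \eqref{eq:envelope},
\[
\|\Psi\|_\mu\le4\sum_j\min(2\delta,j^{-r}).
\]
Since $r>1$, we can fix $\delta$ so that $\|\Psi\|_\mu\le m^{-s}$. We remove from the domain the null set where $\Psi=\infty$.

The class $K$ is totally bounded in $L^1(\mu)$, so pointwise convergent sequences in $K$ also converge in norm. Hence $|g|\le\Psi$ at every point, for every $g\in K_\delta$. Let $\mathcal N\subset K$ be a finite $\delta$-net. For each $g\in K$ there is $g'\in\mathcal N$ with $(g-g')/2\in K_\delta$, and thus $|g-g'|\le2\Psi$.

\paragraph*{Step 3: choice of the points.}
Let $L$ be the symmetric convex hull of $\mathcal N\cup\{\Psi\}$. It lies in $K+[-1,1]\Psi$, so its entropy numbers are $O(j^{-r})$. For $m\ge n_0$, apply Lemma~\ref{lem:sparse} to a constant multiple of $L$. This gives a measure $\mu'$ on at most $m$ points. If $g\in K$ vanishes at these points, then
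\[
\|g\|_\mu\le\|g'\|_\mu+2\|\Psi\|_\mu\lesssim\|g'\|_{\mu'}+m^{-s}\le2\|\Psi\|_{\mu'}+m^{-s}\lesssim m^{-s}.
\]
For $m<n_0$, use $\|g\|_\mu\le e_1(K,L^1(\mu))\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:barron}(2)}\label{app:examples}

On $D$ points with the uniform probability, consider the functions $\sigma Dz$ with $\|z\|_{\ell^1}\le1$. Let $1\le q\le2$ and $0\le j<D$. By the Kashin--Garnaev--Gluskin bound \cite[Chapter~10]{fr}, which is trivial for $q=1$, there are $j$ linear constraints on $z$ under which
\begin{equation}\label{eq:kgg}
\|\sigma Dz\|_q\lesssim\sigma\Bigl(\frac D{j+1}\log\frac{eD}{j+1}\Bigr)^{1/p}\lesssim\sigma\Bigl(\frac D{j+1}\Bigr)^{3/4}.
\end{equation}
Join such examples, with $D_k\ge2D_{k-1}$, as in Appendix~\ref{app:sum}. This time $Y^*$ is the $\ell^1$ sum of the parameter spaces, and $Y$ is the $c_0$ sum of their duals.

Given $m$, annihilate the summands with $D_k\le m$, and impose $\lfloor m(m/D_k)^{1/6}\rfloor$ constraints on each of the others. This uses $O(m)$ constraints. By \eqref{eq:dual} and \eqref{eq:kgg},
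\begin{equation}\label{eq:alloc}
d_{Cm}\lesssim\sum_{k:\,D_k>m}\sigma_k(D_k/m)^{7/8}.
\end{equation}

\paragraph*{The first example.}
Take $D_k=2^k$ and $\sigma_k=D_k^{-r}$. Then \eqref{eq:alloc} gives $d_m\lesssim m^{-r}$. Any $m$ samples miss a point of the first summand with $D_k>m$. The coordinate vector at that point gives a function of norm $\sigma_kD_k^{1/p}\asymp m^{-(r-1/p)}$.

\paragraph*{The second example.}
Take $n_k=2^{2^k}$, $D_k=\lceil e^{2n_k}\rceil$ and $\sigma_k=(\log D_k)/D_k$. In the $k$th summand, use the functions
\[
2^{-k}y+\sigma_kD_kz,\qquad y\in\RR,\quad\sum_iz_i=0,\quad|y|+\|z\|_{\ell^1}\le1 .
\]
The added rank-one terms decay geometrically, so \eqref{eq:alloc} gives $d_m\lesssim m^{-1}\log m$.

Given $n_k$ points in this summand, take $y=1/2$. Let $\sigma_kD_kz$ equal $-2^{-k-1}$ at those points, $2^{-k-1}$ at $n_k$ other points, and zero elsewhere. Then $\|z\|_{\ell^1}\le1/2$. The resulting function vanishes at the given points and has mean $2^{-k-1}$. Hence $E_{n_k}\ge2^{-k-1}$, and so $E_m\gtrsim1/\log m$. \qed

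\end{document}
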